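# The Cost of Overlapping Contexts in Tractable Description Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contextualization rewrites each annotated statement into ordinary axioms. We study annotations that are validity intervals over $T$ time points. The output must be in the same logic as the statements, and must be consistent exactly when the statements valid at each time point are. The cost is the largest number of normal-form axioms produced for one statement. One renamed copy per time point costs $T$, and we prove that this is exactly optimal for DL-Lite$_R$. The optimal cost is $T^{1/2+o(1)}$ for $\mathcal{ELH}_\bot$, and $T^{1/3+o(1)}$ for a Datalog fragment with unrestricted role composition, inverse and conjunction. The last two lower bounds follow from a general one: if a logic expresses atomic taxonomies, and the inconsistency of $n$ axioms is decided by Horn rules of bounded length over $O(n^r)$ facts, then the cost is at least $T^{1/r}$. The lower bounds allow any finite background ontology for free. Entailment preservation is neither assumed in the lower bounds nor claimed for the two sublinear constructions.

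## 1 Introduction

Many statements are true only for a period of time. One way of reasoning with them is to extend the formalism, as in temporal RDF [2], OWL with validity time [3], or rules over quintuples [4]. Another is to encode the period in ordinary axioms, so that existing reasoners can be used. This is the approach of 4dFluents [5] and its successors [6, 7].

Zimmermann and Giménez-García [1] described such encodings abstractly, as *contextualization functions* that translate one annotated statement at a time. Their function *NdTerms* renames every term for its context. They show that it preserves inconsistencies and, under conditions on the annotation and the signatures, that it is sound and preserves entailments. They leave the combination of several annotations, and the annotation of already contextualized ontologies, to future work.

NdTerms produces a constant number of axioms for a statement in normal form, but it keeps different annotations apart. Two statements with overlapping validity intervals are never combined, even if they contradict each other. Copying a statement once for each point of its interval repairs this, at a cost that can be exponential in the length of the time stamps. *We determine how far any sound and inconsistency-preserving contextualization can improve on copying, for three tractable logics, when the output has to stay in the same logic.*

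| Logic | Lower bound | Upper bound |
|---|---|---|
| DL-Lite$_R$ | $T$ | $T$ |
| $\mathcal{ELH}_\bot$ | $T^{1/2}$ | $T^{1/2}\,2^{O(\sqrt{\log T})}$ |
| $\mathcal{HR}$ (Horn rules, Sec. 2) | $T^{1/3}$ | $T^{1/3}\,2^{O(\sqrt{\log T})}$ |

The lower bounds do not assume that the function is computable or that it treats names uniformly. They come from applying the function repeatedly to its own output. By contrast, in the very expressive logic of [1], $O(\log T)$ symbols suffice for a statement of constant size.

Sec. 2 fixes the logics, and Sec. 3 defines the problem and states the main theorem. The lower bounds are in Sec. 4 and the constructions in Sec. 5. Sec. 6 covers earlier work, and Sec. 7 the limits of the results.

## 2 Preliminaries

We use the semantics of [1], which has no unique name assumption. The three readings of a punned term are independent, so we take concept names $A,B,C,\dots$, role names $R,S,P,\dots$ and individuals $a,b,\dots$ from disjoint countably infinite sets. We write $[T]=\{1,\dots,T\}$.

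A *logic* is a set of axioms that includes the atomic taxonomies, that is, all axioms $A(a)$, $A\sqsubseteq B$ and $A\sqsubseteq\bot$. An *ontology* is a finite set of axioms. Our three logics contain the assertions $A(a)$ and $R(a,b)$, and the following inclusions.

- **DL-Lite$_R$** [8] has $Y_1\sqsubseteq Y_2$ and $Y_1\sqsubseteq\neg Y_2$, where $Y_1,Y_2$ are both basic concepts ($A$, $\exists R$, $\exists R^-$) or both basic roles ($R$, $R^-$). Here $A\sqsubseteq\bot$ stands for $A\sqsubseteq\neg A$.
- **$\mathcal{ELH}_\bot$** [9] has $\top\sqsubseteq A$, $A\sqsubseteq B$, $A\sqsubseteq\bot$, $A\sqcap B\sqsubseteq C$, $\exists R.A\sqsubseteq B$, $A\sqsubseteq\exists R.B$ and $R\sqsubseteq S$.
- **$\mathcal{HR}$** has the inclusions of $\mathcal{ELH}_\bot$ except $A\sqsubseteq\exists R.B$. It also has $R^-\sqsubseteq S$, $R\sqcap S\sqsubseteq P$ and $R\circ S\sqsubseteq P$, without regularity conditions.

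An axiom with nested expressions abbreviates its normal form, obtained by giving fresh names to subexpressions.

A *program* is a finite set of propositional rules $q_1,\dots,q_j\to q$ with $j\ge0$. The next notion is a non-uniform version of Krötzsch's arity of a materialisation calculus [10].

**Definition 1 (Arity).** A logic has *arity* $r\ge1$ if there are constants $c,\kappa\ge1$ such that every ontology $U$ has a program with these properties:

- it has at most $c(|U|+1)^r$ atoms, which include $\bot$ and the axioms of $U$;
- each rule has at most $\kappa$ premises;
- for each $O\subseteq U$, it derives $\bot$ from $O$ iff $O$ is inconsistent.

*Example 1.* $\mathcal{HR}$ has arity 3. Use atoms $A(a)$ and $R(a,b)$ over the names of $U$ and one extra individual. Each ground instance of an axiom becomes a rule, with that axiom as an additional premise.

*Example 2.* $\mathcal{ELH}_\bot$ has arity 2, by the usual completion procedure [9, 10]. Use atoms $R\sqsubseteq^*S$ for the role hierarchy, and atoms $A(x)$. Here $x$ is an individual of $U$, one extra individual, or a witness $x_\gamma$ for an axiom $\gamma=(A\sqsubseteq\exists R.B)$ of $U$. For $\delta=(\exists S.C\sqsubseteq D)$, the rules for existentials are
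$$\begin{aligned}
A(x),\ \gamma&\to B(x_\gamma),\\
A(x),\ \gamma,\ R\sqsubseteq^*S,\ C(x_\gamma),\ \delta&\to D(x),\\
R(a,b),\ R\sqsubseteq^*S,\ C(b),\ \delta&\to D(a).
\end{aligned}$$
The other concept inclusions are instantiated at every $x$, and $\sqsubseteq^*$ is derived as the reflexive-transitive closure of the role inclusions.

## 3 Contextualization with Overlapping Annotations

Fix $T\ge2$. We read validity intervals point by point, as in [2, 3].

**Definition 2 (Dated ontology).** A *statement* is a pair $\langle\alpha,I\rangle$ of an axiom and a non-empty interval $I\subseteq[T]$. It is *permanent* if $I=[T]$. A *dated ontology* $\mathcal O$ is a finite set of statements. Its *slice* at $t$ is $\mathcal O_t=\{\alpha\mid\langle\alpha,I\rangle\in\mathcal O,\ t\in I\}$.

**Definition 3 (Contextualization).** A *contextualization* for a logic $\mathcal L$ maps each $\mathcal L$-statement to an $\mathcal L$-ontology $f(\alpha,I)$. It may also have a fixed *background* $\mathcal L$-ontology $\mathcal B$. We put
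$$f(\mathcal O)=\mathcal B\cup\bigcup_{\langle\alpha,I\rangle\in\mathcal O}f(\alpha,I).$$
Its *cost* is $\sup_{\alpha,I}|f(\alpha,I)|$, and its *permanent cost* is $\sup_\alpha|f(\alpha,[T])|$.

The background is not counted, so it may, for instance, describe the whole time line.

In [1], the output must also contain an anchored copy of the annotation and at least as many terms as $\alpha$. Omitting these requirements strengthens the lower bounds. For normal-form axioms they can be met by adding a constant number of atomic assertions over reserved names, which does not affect consistency. A function defined only on an infinite supply of non-contextual terms is also covered: first rename all terms injectively into that supply.

**Definition 4 (Faithfulness).** A contextualization is *faithful* if, for every $\mathcal O$, the ontology $f(\mathcal O)$ is consistent iff every slice of $\mathcal O$ is consistent.

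When all statements have the same interval, the two directions are the soundness and the inconsistency preservation of [1].

*Example 3.* Consider $\langle A(a),[1,2]\rangle$ and $\langle A\sqsubseteq\bot,[2,3]\rangle$. Slice 2 is inconsistent. With disjoint renamings for the two annotations, NdTerms gives a consistent ontology, so it is not faithful.

*Example 4 (Copying).* Let $f(\alpha,I)=\{\alpha@t\mid t\in I\}$, where $\alpha@t$ uses a separate copy of the names for each $t$. This has cost $T$ and is faithful for our three logics. Indeed, models of the slices can be combined on the product of their domains, reading the names for $t$ through the $t$-th projection. Copying also preserves entailments: if $\mathcal O_t\models\mathcal O'_t$ for all $t$, then $f(\mathcal O)\models f(\mathcal O')$.

**Theorem 1 (Optimal cost).** *The least cost of a faithful contextualization is*

1. *exactly $T$ for DL-Lite$_R$;*
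2. *between $T^{1/2}$ and $T^{1/2}2^{O(\sqrt{\log T})}$ for $\mathcal{ELH}_\bot$;*
3. *between $T^{1/3}$ and $T^{1/3}2^{O(\sqrt{\log T})}$ for $\mathcal{HR}$.*

*The upper bounds hold with an empty background.*

This follows from Examples 1, 2 and 4 and Theorems 2–5 below.

## 4 Lower Bounds

In this section, a contextualization only has to be defined, and faithful, for statements annotated with a single point or with $[T]$. Let $f$ be one, with background $\mathcal B$, finite cost $\sigma$ and permanent cost $s$. Faithfulness implies $s\ge1$.

### 4.1 Nested Contextualization

A *subcube* of $[T]^d$ is a product $I_1\times\dots\times I_d$ in which every factor is a single point or $[T]$. Slices and faithfulness extend to statements annotated with subcubes.

**Lemma 1 (Nesting).** *For each $d\ge1$ there is a faithful contextualization $f^d$ for subcubes of $[T]^d$, in the same logic, whose background has at most $d|\mathcal B|s^d$ axioms. If the subcube $P$ fixes $j$ coordinates, then $|f^d(\alpha,P)|\le\sigma^js^{d-j}$.*

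*Proof (Lemma 1).* Put $f^1=f$, $\mathcal B^1=\mathcal B$, and
$$f^d(\alpha,P\times I)=\bigcup_{\beta\in f^{d-1}(\alpha,P)}f(\beta,I),\qquad
\mathcal B^d=\mathcal B\cup\bigcup_{\beta\in\mathcal B^{d-1}}f(\beta,[T]).$$
The size bounds follow by induction. Given $\mathcal O$, let $\mathcal O'$ consist of the statements to which $f$ is applied in these formulas. Then $f^d(\mathcal O)=f(\mathcal O')$, and
$$\mathcal O'_t=f^{d-1}\big(\{\langle\alpha,P\rangle\mid\langle\alpha,P\times I\rangle\in\mathcal O,\ t\in I\}\big).$$
So $f^d$ is faithful because $f$ and $f^{d-1}$ are. ∎

### 4.2 Logics of Bounded Arity

**Theorem 2 (Arity bound).** *In a logic of arity $r$, every faithful contextualization of finite cost has permanent cost at least $T^{1/r}$.*

We first bound from below the number of atoms of a program, which may be recursive and have any number of rules. The argument adapts Razborov's approximation method [11] and Rossman's use of minimal inputs of intermediate size [12].

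A *sunflower* is a family of distinct sets whose pairwise intersections all equal one set, the *kernel*. By the Erdős–Rado lemma [13], any family of more than $j!(\rho-1)^j$ sets of size $j$ contains a sunflower with $\rho$ members.

**Lemma 2.** *Consider a program with atom set $\mathcal Q$ and at most $\kappa\ge1$ premises per rule. Let $m\ge2$, $E\ge2m$ and $X\subseteq\mathcal Q$. Let $(K_w)$ be a family of $N\ge1$ subsets of $X$, each of size $E$. Suppose that*

- *$\bot$ is derivable from $G\subseteq X$ iff $G$ contains some $K_w$;*
- *each $m$-element set lies in $K_w$ for at most $D$ indices $w$.*

*Then $N\le D\,|\mathcal Q|\,n\cdot n!\,\rho^n$, where*
$$n=\kappa m,\qquad\rho=\left\lceil(2^{E+2}N)^{2n/E}\ln\!\big(4(|\mathcal Q|+1)^{n+1}\big)\right\rceil.$$

*Proof (Lemma 2).* Let $\mathcal S$ be the least set of pairs closed under these operations:

1. Add $(\{x\},x)$ for $x\in X$.
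2. If $q_1,\dots,q_j\to q$ is a rule and $(H_i,q_i)\in\mathcal S$ with $|H_i|<m$ for all $i$, add $(\bigcup_iH_i,q)$.
3. If $(H_1,q),\dots,(H_\rho,q)\in\mathcal S$ and the $H_i$ form a sunflower with kernel $H$, add $(H,q)$.

Every set that occurs has at most $n$ elements, so $|\mathcal S|\le(|\mathcal Q|+1)^{n+1}$. Generate the pairs one at a time, and fix one justification for each.

Choose $G\subseteq X$ by including each element independently with probability $p=(2^{E+2}N)^{-2/E}$. The probability that $|G\cap K_w|\ge E/2$ for some $w$ is at most $N2^Ep^{E/2}=1/4$.

For a pair justified by operation 3, the sets $H_i\setminus H$ are disjoint. The probability that $G$ contains none of them is at most $(1-p^n)^\rho\le e^{-\rho p^n}$. By the choice of $\rho$, these probabilities sum to at most $1/4$. Fix a set $G$ that avoids all of these events.

By induction on the order of generation, $q$ is derivable from $G\cup H$ for every $(H,q)\in\mathcal S$. For operation 3, this holds because some $H_i$ is contained in $G\cup H$. It follows that $\mathcal S$ has no pair $(H,\bot)$ with $|H|<m$. Otherwise $G\cup H$ would contain some $K_w$, giving $|G\cap K_w|>E-m\ge E/2$.

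Now fix $w$. Call an atom $q$ *light* if $(H,q)\in\mathcal S$ for some $H\subseteq K_w$ with $|H|<m$. The elements of $K_w$ are light, and they derive $\bot$, which is not light. Hence some rule has light premises and a conclusion $q$ that is not light. Operation 2 gives $(H,q)\in\mathcal S$ with $H\subseteq K_w$. Take $H$ inclusion-minimal with $(H,q)\in\mathcal S$. Then $m\le|H|\le n$. Assign this pair to $w$.

Each pair is assigned to at most $D$ indices. For a fixed $q$, the minimal sets of a given size contain no sunflower with $\rho$ members, since operation 3 would add its smaller kernel. So at most $n\cdot n!\,\rho^n$ assigned pairs have second component $q$. ∎

*Proof (Theorem 2).* Fix integers $g,m\ge2$ and $E\ge2m$, and let $d$ be a multiple of $g^E$. Label the $d$ coordinates with vectors from $[g]^E$, using each vector equally often. For $e\in[E]$, let $S_e$ be the set of coordinates whose label has 1 in entry $e$. Then $|S_e|=d/g$, and any $m$ of these sets leave exactly $d(1-1/g)^m$ coordinates uncovered.

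Let $X=\{(e,v)\mid e\in[E],\ v\in[T]^{S_e}\}$. For $G\subseteq X$, let $\mathcal O^G$ contain $A_0(a)$ and $A_E\sqsubseteq\bot$, both annotated with $[T]^d$, and the statements
$$\big\langle A_{e-1}\sqsubseteq A_e,\ \{w\in[T]^d\mid w|_{S_e}=v\}\big\rangle\qquad\text{for }(e,v)\in G.$$
Its slice at $w$ is inconsistent iff $G$ contains $K_w=\{(e,w|_{S_e})\mid e\in[E]\}$. Any $m$ elements of $X$ lie in at most $D=T^{d(1-1/g)^m}$ of these $N=T^d$ sets.

Take the program of Definition 1 for $U=f^d(\mathcal O^X)$. Add the axioms of $f^d(\mathcal O^\emptyset)$ as facts. Add each $x\in X$ as a new atom, with a rule $x\to\beta$ for every axiom $\beta$ in the translation of its statement. By Lemma 1, this program satisfies the hypotheses of Lemma 2.

Let $d$ grow while the other parameters stay fixed. We have
$$|U|\le\big(d|\mathcal B|+2+E(\sigma T)^{d/g}\big)s^d.$$
Hence $|\mathcal Q|=O\big(d^rs^{rd}(\sigma T)^{rd/g}\big)$ and $\rho=O(dT^{2nd/E})$. Taking $d$-th roots in Lemma 2 and passing to the limit gives
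$$T\le T^{(1-1/g)^m+2(\kappa m)^2/E}\,(\sigma T)^{r/g}\,s^r.$$
Let $E\to\infty$, then $m\to\infty$, then $g\to\infty$. We obtain $T\le s^r$. ∎

The proof uses the meaning of axioms only for atomic taxonomies. It therefore also applies to RDF triples under any fixed finite set of Datalog rules over triples that decides the consistency of such taxonomies correctly. Grounding the rules gives arity 3, so the cost is at least $T^{1/3}$ triples.

### 4.3 DL-Lite

**Theorem 3 (Optimality of copying).** *For DL-Lite$_R$, every faithful contextualization of finite cost has permanent cost at least $T$.*

The proof uses a description of inconsistency by paths. The *graph* of an ontology has as nodes the basic concepts, the basic roles, and a node $\mathrm{ne}(X)$, read "$X$ is non-empty", for each concept or role name $X$. A positive inclusion $Y_1\sqsubseteq Y_2$ gives the arc $Y_1\to Y_2$ and an arc between the ne-nodes of its two names. A role inclusion also gives $Y_1^-\to Y_2^-$, $\exists Y_1\to\exists Y_2$ and $\exists Y_1^-\to\exists Y_2^-$. So an axiom gives at most five arcs. Paths may be empty and may repeat nodes.

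A *certificate* consists of a negative inclusion $Y_1\sqsubseteq\neg Y_2$ and one of the following:

- two assertions, possibly equal, that directly put the same individual or the same pair into $Y_1'$ and $Y_2'$, together with paths from $Y_i'$ to $Y_i$;
- an assertion with predicate $X$, a path from $\mathrm{ne}(X)$ to some $\mathrm{ne}(R)$, and paths to $Y_1$ and $Y_2$ from one common node among $R,R^-,\exists R,\exists R^-$.

An ontology is inconsistent iff it has a certificate. This restates the standard fact that it is inconsistent iff the canonical model of its assertions and positive inclusions violates a negative inclusion [8]. The two cases correspond to violations in the named and the anonymous part of that model. A certificate thus has at most three distinguished axioms and three paths. It remains a certificate when a path is replaced by another with the same ends.

**Lemma 3.** *For DL-Lite$_R$, we have $s\ge T/10$.*

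*Proof (Lemma 3).* **Uniform names.** Take concept names $A_0,A_1,\dots$. To each pair $i<j$ attach the statements $\langle A_i\sqsubseteq A_j,I\rangle$, for $I$ a point or $[T]$, and the permanent statements $A_i(a)$ and $A_j\sqsubseteq\bot$. Let $\Lambda(i,j)$ list their translations, each in some order.

Colour each set of four indices by its six lists, up to a bijective renaming that fixes the names in $\mathcal B$. The cost is finite, so there are finitely many colours. By Ramsey's theorem we may pass to an infinite monochromatic set of indices and renumber it. Then:

> (U) Up to a renaming that fixes the names in $\mathcal B$, the pair of lists $\Lambda(i,j),\Lambda(i',j')$ depends only on the order type of $(i,j,i',j')$.

**Chains.** We choose a large $L$, depending only on $T$, and then a large $M$. For $0\le\ell\le L$, *level* $\ell$ consists of the names $A_{M\ell},\dots,A_{M\ell+M-1}$. Let $V_\ell$ be the first of them. *Position* $\ell$ is the pair of levels $\ell-1,\ell$.

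For each $t\in[T]$, let $\mathcal O^t$ contain the permanent statements $V_0(a)$ and $V_L\sqsubseteq\bot$, which we assign to positions 1 and $L$. At position $\ell$ it also contains $V_{\ell-1}\sqsubseteq V_\ell$, annotated

- with $\{t\}$, if $\ell=1$;
- with $[T]$, if $\ell$ is even;
- with each of $\{1\},\dots,\{t\}$ separately, if $\ell>1$ is odd.

Slice $t$ is inconsistent, so $f(\mathcal O^t)$ has a certificate. For each of its distinguished axioms and each step of its paths, record an *origin*: either $\mathcal B$ or a statement whose translation supplies it. A *$t$-step* is a step whose origin is annotated with $\{t\}$.

Choose the certificate and the origins so as to minimize the number of $t$-steps. We may assume that no path repeats a node. The number of steps is then bounded in terms of $L,T,\sigma$ and $|\mathcal B|$, and we take $M$ above this bound.

Call a level *pinned* for $t$ if it is $0$, $1$, $L-1$ or $L$, or if it belongs to the origin of a distinguished axiom or of the first or last step of a path. At most 22 levels are pinned for each $t$. For $L$ large enough, there is therefore an interval $J$ of positions, containing more than $T^2$ even ones, whose levels are not pinned for any $t$.

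**Unfolding a certificate.** Fix $t$ and traverse each path. For each step whose origin is a statement, choose a name on each of its two levels:

- on a pinned level $\ell$, use $V_\ell$;
- on any other level, reuse the choice of the preceding step if that step involves the level, and otherwise use a name not chosen before.

Move the origin to the chosen pair of names, and replace the arc by the corresponding arc from the list for that pair.

Consecutive steps make the same choice on every level they share, so the order type of their indices is unchanged. By (U), their arcs still meet. They also still meet if one of them comes from $\mathcal B$, whose names are fixed. The distinguished axioms and the ends of the paths do not change. We have thus obtained a certificate in the translation of the set of resulting origins.

By faithfulness, this set has an inconsistent slice. That slice contains a chain of inclusions from $V_0$ to $V_L$ through one name on each level. Because of position 1, it is slice $t$.

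For $\ell\in J$, choose a step $h^t_\ell$ of the original certificate whose moved origin supplies the $\ell$-th inclusion of this chain in slice $t$. For odd $\ell$, it is a $t$-step.

The steps that use a given name on an unpinned level are consecutive on one path. Hence $h^t_\ell$ and $h^t_{\ell+1}$ are on the same path, and all steps between them have position $\ell$ or $\ell+1$. This forces $h^t_{\ell+1}$ to lie between $h^t_\ell$ and $h^t_{\ell+2}$. So the steps $h^t_\ell$, $\ell\in J$, occur along one path in increasing or in decreasing order of $\ell$.

**Exchanging subpaths.** At least $T/2$ values of $t$ have the same direction. For even $\ell\in J$, the step $h^t_\ell$ uses one of the at most $5s$ arcs supplied by the permanent statement at position $\ell$. This statement does not depend on $t$.

Suppose $T/2>5s$. Then at each even position in $J$, two of these values use the same arc. There are more than $T^2$ such positions, so some pair $t'<t$ does so at two of them, $\ell<\ell'$.

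In the certificate for $t$, replace the subpath between these two arcs by the corresponding subpath for $t'$. The inserted steps have positions in $J$ and origins in $\mathcal O^{t'}$. So their origins are in $\mathcal O^t$, and none is a $t$-step. The removed subpath contains the $t$-step $h^t_{\ell+1}$. This contradicts minimality. ∎

*Proof (Theorem 3).* Restrict $f^d$ to single points and the whole cube. It is a faithful contextualization for $T^d$ time points, with finite cost and permanent cost at most $s^d$. Lemma 3 gives $s^d\ge T^d/10$ for all $d$. Hence $s\ge T$. ∎

## 5 Matching Constructions

NdTerms records the whole context in every term. Our constructions record only part of it in each term, so that the terms of a fact determine the time point together. To prevent facts from different time points from being joined, we use the Ruzsa–Szemerédi construction from progression-free sets [15].

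Behrend [14] showed that $[n]$ has a subset $Z_0$ of size $n2^{-O(\sqrt{\log n})}$ with no non-trivial three-term arithmetic progression. Put $Z^+=n+Z_0$, $Z=Z^+\cup-Z^+$ and $k=8n+1$. For $z,z',z''\in Z$,
$$z+z'\equiv2z''\pmod k\quad\Longrightarrow\quad z=z'=z''.\tag{1}$$
Indeed, $|z+z'-2z''|<k$, so the congruence is an equality. If $z,z'$ had opposite signs, then $|z+z'|<n<2|z''|$. So all three have the same sign, and the property of $Z_0$ applies.

Below, indices are in $\mathbb Z_k$ and $\lambda=\lceil\log_2k\rceil$. The letter $h$ ranges over the bit positions $0,\dots,\lambda-1$, and $\varepsilon\in\{0,1\}$. After an injective renaming, all introduced names are distinct from those in the input. A name is *private* if it is used for one statement only.

### 5.1 The Logic $\mathcal{ELH}_\bot$

**Theorem 4.** *$\mathcal{ELH}_\bot$ has a faithful contextualization of cost $T^{1/2}2^{O(\sqrt{\log T})}$ with empty background.*

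*Proof (Theorem 4).* **Preparing the statements.** We first reify role edges. Apply the following replacements, keeping the interval except where indicated.

| Axiom | Replacement |
|---|---|
| $A(a)$ | $A(a)$, $\mathsf{Top}(a)$ |
| $R(a,b)$ | $C_R(e_{ab})$, $\mathsf{Top}(a)$, $\mathsf{Top}(b)$, and permanently $\mathsf{out}(a,e_{ab})$, $\mathsf{obj}(e_{ab},b)$ |
| $R\sqsubseteq S$ | $C_R\sqsubseteq C_S$ |
| $\top\sqsubseteq A$ | $\mathsf{Top}\sqsubseteq A$, $\mathsf{Top}(o)$ |
| $\exists R.A\sqsubseteq B$ | $\exists\mathsf{out}.(C_R\sqcap\exists\mathsf{obj}.A)\sqsubseteq B$ |
| $A\sqsubseteq\exists R.B$ | $A\sqsubseteq\exists\mathsf{out}.(C_R\sqcap\exists\mathsf{obj}.(B\sqcap\mathsf{Top}))$ |

This does not change which slices are consistent. Given a model of an old slice, let $\mathsf{Top}$ be its domain and add an edge element for every pair. Conversely, restrict a model of a new slice to $\mathsf{Top}$, and read $R$ along the edge elements in $C_R$. If $\mathsf{Top}$ is empty, the old slice has no assertion and no axiom $\top\sqsubseteq A$, so it is consistent anyway.

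Normalize the result. Then replace each $A\sqsubseteq\bot$ by $A\sqsubseteq F$, for one new name $F$, and accompany each $A\sqsubseteq\exists R.B$ by $\exists R.F\sqsubseteq F$. Call a model of a resulting slice *good* if no individual occurring in the slice belongs to $F$.

A slice was consistent iff it now has a good model. In one direction, take $F=\emptyset$. In the other, delete $F$ from the domain; a slice without individuals is trivially consistent. Also, a good model stays good when we add an element $\infty$ that belongs to all concept names and has a loop for every role.

Choose $k=T^{1/2}2^{O(\sqrt{\log T})}$ with $k|Z^+|\ge T$. Identify $[T]$ with an initial segment of $\mathbb Z_k\times Z^+$ in lexicographic order. Let the role assertions, which are all permanent, hold at the spare points too. The spare slices then have good models. An interval is a union of at most three rectangles $J\times Z'$, so we may assume that each statement is annotated with a rectangle. These preparations multiply the number of statements by a constant.

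**The translation.** Each element has a row $i$, and each concept name $A$ has copies $A_j$. When $j-i\in Z$, membership in $A_j$ in row $i$ represents membership in $A$ at the time point
$$\tau(i,j)=(j,|j-i|),$$
where the absolute value is taken in $Z$. Every translation contains:

- $\mathsf{Row}_i\sqsubseteq\mathsf{Bit}_{h,\varepsilon}$, whenever bit $h$ of $i$ is $\varepsilon$;
- $\mathsf{Row}_i(a_i)$ and $\mathsf{Named}(a_i)$, for all $i$ and each individual $a$ of the statement;
- $\mathsf{Named}\sqcap F_j\sqsubseteq\bot$, for all $j$.

A family of concept names $(X_y)$ can be shifted by the row number. For a fixed sign, put $X^0_y=X_y$, add the following axioms over private names, and write $X^\pm_y$ for $X^\lambda_y$:
$$X^h_y\sqcap\mathsf{Bit}_{h,\varepsilon}\sqsubseteq X^{h+1}_{y\pm\varepsilon2^h}.$$
In row $i$, the concept $X_y$ then implies $X^\pm_{y\pm i}$. If the bits of an element are exactly those of $i$, no other shift is forced there.

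For the rectangle $J\times Z'$, take a private family $(H_y)$, add $\top\sqsubseteq H_z$ for $z\in Z'\cup-Z'$, and put $G_j=H^+_j$. Translate the axiom as follows, for all $j\in J$ and $i,g\in\mathbb Z_k$. The concept names $D$ and $X_y$ are private.

| Axiom | Translation |
|---|---|
| $R(a,b)$ | $R(a_i,b_i)$ |
| $A(a)$ | $D(a_i)$, $\ G_j\sqcap D\sqsubseteq A_j$ |
| $A\sqcap B\sqsubseteq C$ | $G_j\sqcap A_j\sqcap B_j\sqsubseteq C_j$ |
| $\exists R.A\sqsubseteq B$ | $G_j\sqcap\exists R.A_j\sqsubseteq B_j$ |
| $A\sqsubseteq\exists R.B$ | $G_j\sqcap A_j\sqsubseteq X_{2j}$, $\ X^-_g\sqsubseteq\exists R.(\mathsf{Row}_g\sqcap D)$, $\ G_j\sqcap D\sqsubseteq B_j$ |

Treat $A\sqsubseteq B$ as $A\sqcap A\sqsubseteq B$. The cost is $O(k\log k)$.

**Inconsistency preservation.** Take a model of the output and a time point $(j,z)$ whose slice mentions an individual. Restrict the model to $\mathsf{Row}_{j-z}\cup\mathsf{Row}_{j+z}$. Read $A$ as $A_j$ and $a$ as $a_{j-z}$.

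Every remaining element satisfies $G_j$ for each statement valid at $(j,z)$. For such a statement $A\sqsubseteq\exists R.B$, an element of $A_j$ in row $j\mp z$ gets a successor in row $2j-(j\mp z)=j\pm z$. This successor remains in the domain and belongs to $B_j$. The other axioms of the slice hold directly, and no individual is in $F_j$. So the slice has a good model.

**Soundness.** Take good models $\mathcal I_t$ of all slices, each with an element $\infty$. Our domain consists of the pairs $(i,u)$, where $u=(u_j)_{j\in i+Z}$ and $u_j$ is an element of $\mathcal I_{\tau(i,j)}$. Define:

- $(i,u)\in A_j$ iff $j\in i+Z$ and $u_j\in A$;
- $((i,u),(g,v))\in R$ iff, for every $j\in(i+Z)\cap(g+Z)$, we have $\tau(i,j)=\tau(g,j)$ and $(u_j,v_j)\in R$;
- $a_i$ is the element of row $i$ whose components are the interpretations of $a$.

We can take $F=\{\infty\}$ in each $\mathcal I_t$, with no individual interpreted as $\infty$. Interpret rows and bits by the first component, and $\mathsf{Named}$ as the set of all $a_i$. For $A(a)$, let $D=\{a_i\mid i\in\mathbb Z_k\}$. For $A\sqsubseteq\exists R.B$, let $D$ contain the $(g,v)$ whose components $v_j$ all belong to $B$. Give $H$, $X$ and their shifts the least extensions that their axioms allow.

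For $j\in J$, the concept $G_j$ now holds in row $i$ iff $j\in i+Z$ and the statement is valid at $\tau(i,j)$. All axioms except $X^-_g\sqsubseteq\exists R.(\mathsf{Row}_g\sqcap D)$ follow component by component.

So let $(i,u)\in X^-_g$. Then $g=2j-i$ for some $j\in i+Z$ such that $u_j\in A$ and the statement is valid at $\tau(i,j)$. Since $j-g=-(j-i)$, we have $j\in g+Z$ and $\tau(g,j)=\tau(i,j)$. Any $j'\in(i+Z)\cap(g+Z)$ satisfies
$$(j'-i)+(g-j')=2(j-i),$$
so $j'=j$ by (1). Choose an $R$-successor $v_j\in B$ of $u_j$, and let every other component of $v$ be $\infty$. Then $(g,v)$ is the required successor. ∎

### 5.2 The Logic $\mathcal{HR}$

**Theorem 5.** *$\mathcal{HR}$ has a faithful contextualization of cost $T^{1/3}2^{O(\sqrt{\log T})}$ with empty background.*

*Proof (Theorem 5).* Ontologies in $\mathcal{HR}$ are Datalog programs with constraints, so it suffices to compare derivable facts.

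**Preparing the statements.** Represent $A(a)$ by a loop $R_A(a,a)$. Let every statement also assert $\mathsf{Id}(a,a)$ for its own individuals and for one fixed extra individual. Inclusions between concept names and their conjunctions become role inclusions. Further,

- $\top\sqsubseteq A$ becomes $\mathsf{Id}\sqsubseteq R_A$;
- $\exists R.A\sqsubseteq B$ becomes $(R\circ R_A\circ R^-)\sqcap\mathsf{Id}\sqsubseteq R_B$;
- $A\sqsubseteq\bot$ becomes $\exists R_A.\top\sqsubseteq\bot$.

The derivable facts of each slice correspond before and after this change. After normalization, only the five shapes in the table below remain.

Choose $k=T^{1/3}2^{O(\sqrt{\log T})}$ with $k^2|Z|\ge T$. Identify $[T]$ with an initial segment of $\mathbb Z_k\times\mathbb Z_k\times Z$ in lexicographic order. An interval is a union of at most five boxes $J\times J'\times Z'$, which we translate separately.

Encode the last two coordinates $(x,z)$ of a time point by the triple
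$$(u,v,w)=(x,\ -2x-2z,\ x+2z).$$
This is injective because $k$ is odd, and $u+v+w=0$. Let $W$ be the set of these triples. It has the following property:
$$\text{if }(u,v,w'),\ (u',v,w),\ (u,v',w)\in W,\text{ then the three triples are equal.}\tag{2}$$
To see this, let $z_1,z_2,z_3$ be their parameters. Then $v=-2u-2z_1=-2w+2z_2$ and $w=u+2z_3$. So $z_1+z_2=2z_3$, and (1) makes the parameters equal. Hence $u+v+w=0$, which proves (2).

**The translation.** The fact $R(a,b)$ at time $(l,x,z)$ will be represented by $R_l(a_u,b_v)$. Let $o$ be a fixed new individual. For each individual $a$ of a statement and all $u,h$, assert
$$\mathsf{In}_u(a_u,o),\quad\mathsf{Of}_a(a_u,o),\quad\mathsf{Neg}(a_u,a_{-u}),\quad\mathsf{Add}_h(a_u,a_{u+2^h}).$$
Also assert $\mathsf{Bit}_{h,\varepsilon}(a_u,a_u)$ when bit $h$ of $u$ is $\varepsilon$.

For a role $X$, define a private role $X^\triangleright$ by $X^0=X$ and
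$$\mathsf{Bit}_{h,0}\circ X^h\sqsubseteq X^{h+1},\qquad
\mathsf{Bit}_{h,1}\circ X^h\circ\mathsf{Add}_h\sqsubseteq X^{h+1},\qquad
X^\lambda\circ\mathsf{Neg}\sqsubseteq X^\triangleright.$$
These $O(\log k)$ axioms send each pair $(a_u,b_v)$ to exactly $(a_u,b_{-u-v})$. Similarly, $X^\triangleleft=((X^-)^\triangleright)^-$ sends it to $(a_{-u-v},b_v)$. Sequences of these operations are applied from left to right.

For the box $J\times J'\times Z'$, take private roles $Y_1,Y_2$. Add $\mathsf{In}_x\sqsubseteq Y_1$ for $x\in J'$ and $\mathsf{In}_{2z}\sqsubseteq Y_2$ for $z\in Z'$. The role
$$G=\big((Y_1\circ Y_2^-)^\triangleright\circ\mathsf{Neg}\big)^\triangleright$$
then consists of the pairs $(a_x,b_{-2x-2z})$ with $x\in J'$ and $z\in Z'$, for all individuals $a,b$ of the input. For each $l\in J$, translate as follows.

| Axiom | Translation |
|---|---|
| $R(a,b)$ | $(\mathsf{Of}_a\circ\mathsf{Of}_b^-)\sqcap G\sqsubseteq R_l$ |
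| $R\sqcap S\sqsubseteq P$ | $R_l\sqcap S_l\sqcap G\sqsubseteq P_l$ |
| $R^-\sqsubseteq S$ | $(R_l^-)^{\triangleright\triangleleft\triangleright}\sqcap G\sqsubseteq S_l$ |
| $R\circ S\sqsubseteq P$ | $(R_l\circ S_l^{\triangleright\triangleleft})^\triangleright\sqcap G\sqsubseteq P_l$ |
| $\exists R.\top\sqsubseteq\bot$ | $\exists(R_l\sqcap G).\top\sqsubseteq\bot$ |

The cost is $O(k\log k)$.

**Faithfulness.** We claim that the derivable $R_l$-facts are exactly the representations of facts derivable in the slices. Both directions go by induction on derivations. Assertions and conjunctions are immediate.

For an inverse, the three operations give
$$(b_v,a_u)\mapsto(b_v,a_w)\mapsto(b_u,a_w)\mapsto(b_u,a_v),$$
which represents the reversed pair at the same time point.

For a composition, $S_l(b_u,c_v)$ becomes the pair $(b_v,c_w)$. Composing $R_l(a_u,b_v)$ with it gives $(a_u,c_w)$, and $\triangleright$ gives $(a_u,c_v)$, as required. Conversely, any use of the translated axiom joins facts with triples $(u,v,w')$ and $(u',v,w)$ in $W$. The result passes $G$ only if $(u,-u-w,w)$ is in $W$ and encodes a point of $J'\times Z'$. By (2), the premises and the conclusion then concern one time point, at which the axiom is valid.

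This proves the claim. By the last row of the table, the output violates a constraint iff some slice does. ∎

### 5.3 The Unrestricted Logic

For comparison, a standard combination of disjoint unions and a binary counter is exponentially cheaper when all constructs of [1] are available.

**Proposition 1.** *The full logic of [1] has a faithful contextualization in which $f(\alpha,I)$ has $O(|\alpha|+\log T)$ symbols, counting a name as one symbol.*

*Proof (Proposition 1).* Encode time points with $\lceil\log_2T\rceil$ concept names $B_h$. Define $\mathsf{Same}$ as the conjunction of the roles $(B_h\times B_h)\sqcup(\neg B_h\times\neg B_h)$. A cyclic binary counter along a total role forces every bit pattern to occur. For each individual $a$ of $\alpha$, require every element to have exactly one $\mathsf{Same}$-successor in a concept $N_a$.

Write assertions as inclusions with nominals, and replace each $\{a\}$ by $N_a$. Intersect every role name, role negation and concept product with $\mathsf{Same}$. Finally, restrict the left side of the inclusion to elements whose pattern lies in $I$. The counter and this restriction take $O(\log T)$ symbols.

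Each class of $\mathsf{Same}$ is now an interpretation. By induction on expressions, the translated inclusion holds iff $\alpha$ holds in the classes numbered by $I$. So a model of the output gives models of all slices. Conversely, a disjoint union of models of the slices, with arbitrary interpretations for the spare patterns, expands to a model of the output. ∎

## 6 Other Approaches

Contextualization functions, and the two properties combined in Definition 4, come from [1]. NdFluents [6] and NdProperties [7] place the context in individuals and in properties, respectively, and study which inferences survive. Krieger [4] compares temporal rules over quintuples with an encoding by n-ary relations. These works analyse particular encodings. We know of no earlier bound on the cost of all statement-wise encodings of overlapping intervals.

Motik [3] reasons with validity time in an extended formalism. The calculus of Bozzato and Serafini for contextualized knowledge repositories [16] gives its facts an additional context argument. Theorem 2 bounds the price of leaving the formalism unchanged, already for one global context and $T$ local ones.

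The closest lower bounds we know are those of Krötzsch [10], who shows that certain reasoning tasks for OWL EL require Datalog predicates of a certain arity. Here the arity is given, and the bound is on the growth of the input. Monotone circuit arguments have also been used to rule out Datalog rewritings of non-Horn ontologies [17]. The passage to the limit over nested translations is an instance of the tensor power trick.

## 7 Discussion and Future Work

NdTerms has constant cost when contexts are kept apart. Once they overlap, no faithful contextualization within a logic of bounded arity has even polylogarithmic cost. For DL-Lite$_R$, copying is optimal whether or not entailment preservation is required.

The lower bounds have two hypotheses that the proofs rely on. The output must lie in the logic being contextualized, so they do not cover translations into a stronger logic. The number of axioms per statement must also be bounded independently of the names in it.

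Two questions remain open. The first is whether the exponents $1/2$ and $1/3$ can be attained while preserving all entailments between dated ontologies. The second concerns logics with role composition but without role conjunction, such as $\mathcal{ELH}_\bot$ with role chains. That logic has arity 3 [10], so Theorem 2 gives $T^{1/3}$, but the construction of Theorem 5 uses role conjunction.

## References

1. A. Zimmermann, J. M. Giménez-García. Integrating context of statements within description logics. arXiv:1709.04970, 2017.
2. C. Gutierrez, C. A. Hurtado, A. Vaisman. Introducing time into RDF. *IEEE Trans. Knowl. Data Eng.* 19(2), 2007.
3. B. Motik. Representing and querying validity time in RDF and OWL: a logic-based approach. *J. Web Semantics* 12–13, 2012.
4. H.-U. Krieger. A temporal extension of the Hayes/ter Horst entailment rules and a detailed comparison with W3C's n-ary relations. DFKI Research Report RR-11-02, 2011.
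5. C. Welty, R. Fikes. A reusable ontology for fluents in OWL. *FOIS*, 2006.
6. J. M. Giménez-García, A. Zimmermann, P. Maret. NdFluents: an ontology for annotated statements with inference preservation. *ESWC*, 2017.
7. J. M. Giménez-García, A. Zimmermann. NdProperties: encoding contexts in RDF predicates with inference preservation. 2018.
8. D. Calvanese, G. De Giacomo, D. Lembo, M. Lenzerini, R. Rosati. Tractable reasoning and efficient query answering in description logics: the DL-Lite family. *J. Automated Reasoning* 39(3), 2007.
9. F. Baader, S. Brandt, C. Lutz. Pushing the EL envelope. *IJCAI*, 2005.
10. M. Krötzsch. Efficient inferencing for OWL EL. *JELIA*, 2010.
11. A. A. Razborov. Lower bounds on the monotone complexity of some Boolean functions. *Dokl. Akad. Nauk SSSR* 281, 1985.
12. B. Rossman. The monotone complexity of k-clique on random graphs. *SIAM J. Comput.* 43(1), 2014.
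13. P. Erdős, R. Rado. Intersection theorems for systems of sets. *J. London Math. Soc.* 35, 1960.
14. F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Nat. Acad. Sci. USA* 32, 1946.
15. I. Z. Ruzsa, E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai* 18, 1978.
16. L. Bozzato, L. Serafini. Materialization calculus for contexts in the Semantic Web. *Description Logics Workshop*, 2013.
17. B. Cuenca Grau, B. Motik, G. Stoilos, I. Horrocks. Computing Datalog rewritings beyond Horn ontologies. *IJCAI*, 2013.
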